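# Inductive Inference with Anomalies and Bounded Mind Changes by Probabilistic and Deterministic Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identification of total recursive functions with at most $k$ mind changes when the final program may have $a$ anomalies, that is, may be wrong or undefined at $a$ points. Krikis and Freivalds showed that for $a=0$ a strategy whose success probability is close enough to 1 can be replaced by a deterministic one with the same bound on mind changes.

It is proved that for all $a\ge1$ and $k\ge0$ such a replacement is possible if the deterministic strategy is allowed $2a-1$ anomalies, and that $2a-2$ anomalies are not enough for any success probability below 1. Thus the number of anomalies can be preserved exactly when $a\le1$.

It is also proved that for all $a\ge2$ and $k\ge0$ every real $p$ with $1-\frac1{k+7}\le p<1$ is critical: with $a$ anomalies and $k$ mind changes, some class is identifiable with probability $p$ and with no greater probability.

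## 1 Introduction

A strategy is a Turing machine that reads the values $f(0),f(1),\dots$ of a total recursive function and occasionally outputs a hypothesis, which is a program in a fixed Gödel numbering $\varphi$. A probabilistic strategy also has a fair coin, and we identify its computation paths with infinite sequences of coin flips. In one step a strategy reads at most one value and flips at most one coin. A strategy with at most $k$ mind changes outputs at most $k+1$ hypotheses. By cutting off further hypotheses we may assume this on every path and every input.

Following Case and Smith [3], a program $h$ has an *anomaly* at $x$ if $\varphi_h(x)$ is undefined or differs from $f(x)$. A path *$a$-succeeds* on $f$ if it has a last hypothesis and this hypothesis has at most $a$ anomalies. We write $U\in EX_k^a(p)$ if some strategy with at most $k$ mind changes $a$-succeeds on each $f\in U$ with probability at least $p$. We write $U\in EX^a_k$ if some deterministic strategy with at most $k$ mind changes $a$-succeeds on each $f\in U$. A probability $p$ is *critical* for $a$ and $k$ if some class belongs to $EX^a_k(p)$ but to no $EX^a_k(q)$ with $q>p$.

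Krikis and Freivalds [8] proved that $EX^0_k(p)=EX^0_k$ for $p>1-\frac1{2^{k+2}-1}$. They noted that this contradicts Theorem 3.2 of Wiehagen, Freivalds and Kinber [9]. Their deterministic strategy takes weighted votes among the hypotheses of the probabilistic one. A vote among almost correct programs, however, can collect the errors of different voters. We ask whether their theorem survives when anomalies are allowed.

We find that it survives one anomaly and fails for two. More precisely, for $a\ge1$ and every $k$,
$$\bigl(\exists p<1:\ EX^a_k(p)\subseteq EX^b_k\bigr)\iff b\ge 2a-1$$
(Theorems 1 and 2). For $a\le1$ there is therefore an interval just below 1 with no critical probabilities. For $a\ge2$ there is an interval just below 1 in which every probability is critical (Theorem 3).

The closest earlier results concern $a=0$. Freivalds [6] found the critical probabilities above $1/2$ for $k=0$. Sequences of critical probabilities for every $k$ were found in [8] and by Daley and Kalyanasundaram [4]. Ambainis [2] proved that for $k=0$ and total hypotheses the critical probabilities are well-ordered in decreasing order. Jain and Sharma [7] studied the related question of when a team can be replaced by one machine. We know of no earlier answer to the question above.

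From [8] we take the scheme of thresholds in Theorem 1, the forcing of mind changes in phases, and the idea of guiding a diagonalization by a table. Leaving a value undefined until the opponent commits itself is the method of [3]. Changing one program at a time in Theorem 2 was suggested by the argument of Fischer, Lynch and Paterson [5] on consensus with one faulty process. A combinatorial result of Alon, Jin and Sudakov [1] is discussed in Section 5.

## 2 Transition from probabilistic to deterministic identification

When nearly all voters have at most $a$ anomalies, a simple majority vote has at most $2a$. We show that one of these can be saved.

**Theorem 1** *Let $a\ge1$, $k\ge0$, $H=90a^2$ and $D=1+H+\dots+H^{k+1}$. With at most $k$ mind changes, identification with $a$ anomalies and probability above $1-1/D$ can be replaced by deterministic identification with $2a-1$ anomalies. In symbols,*
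$$p>1-\tfrac1D\ \Rightarrow\ EX^a_k(p)\subseteq EX^{2a-1}_k .$$

**Proof.** We first construct the voting rule.

**Lemma 1** *From a finite list of programs with positive rational weights of sum 1 one can compute a program $h$ with the following property. If $f$ is total and the listed programs with more than $a$ anomalies weigh at most $1/H$, then $h$ has at most $2a-1$ anomalies.*

**Proof.** Let $\mu$ denote weight and put $\delta=\frac1{16a}$. We enumerate the graph of the function computed by $h$, also written $h$, while running all listed programs on all arguments in stages.

The *support* of $v$ at $x$ is the set of programs seen so far to return $v$ on $x$. Once $h(x)$ is defined, let $S_x$ be the support of $h(x)$, and let $T_x$ be the set of programs seen to return another value. Call such a point $x$ *weak* as long as $\mu(S_x)<\frac12+\delta$.

At every stage of phase 1 we do the following.

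1. Wherever $h$ is undefined and some value has support of weight at least $\frac12+\delta$, give $h$ that value.
2. If there is no weak point, take the least $x$, if any, at which $h$ is undefined and some value has support of weight at least $\frac12-\frac\delta4$. Give $h(x)$ such a value.
3. If a weak point $z$ has $\mu(T_z)\ge\frac14$, fix the present sets $G=S_z$ and $T=T_z$ and pass to phase 2 forever.

During phase 1 there is never more than one weak point. In phase 2 we use the weights
$$\nu(W)=\frac{\mu(W)+2\delta\,\mu(W\cap G)}{1+2\delta\,\mu(G)} .$$
Wherever $h$ is undefined, it receives a value as soon as that value has support of $\nu$-weight at least $\frac12$.

Suppose that $X$ is a set of $2a$ anomalies of $h$. Let $W_x$ be the set of listed programs with an anomaly at $x$. Under either weighting $\lambda\in\{\mu,\nu\}$, the programs with more than $a$ anomalies weigh at most $\frac{1+2\delta}H\le\frac{\delta}{5a}$. Counting anomalies program by program gives
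$$\sum_{x\in Z}\lambda(W_x)\le\begin{cases}a+\delta/5&\text{if }|Z|=2a,\\ a+2\delta/5&\text{if }|Z|=2a+1.\end{cases}\tag{1}$$
We contradict (1) in each of three cases.

*Case 1: phase 1 never ends and no point stays weak forever.* If $x\in X$ and $h(x)$ is defined, then $\mu(W_x)\ge\frac12+\delta$. Step 2 finds no weak point infinitely often, and it always takes the least candidate. So if $h(x)$ stays undefined, no support at $x$ reaches $\frac12-\frac\delta4$, and $\mu(W_x)>\frac12+\frac\delta4$. The sum over $X$ exceeds $a+\delta/2$.

*Case 2: phase 1 never ends and $z$ stays weak forever.* Every $x\in X\cup\{z\}$ has $\mu(W_x)\ge\frac12-\delta$. If $z\notin X$, the sum over $X\cup\{z\}$ is at least $a+\frac5{16}$. If $z\in X$, the programs correct at $z$ all enter $T_z$, so $\mu(W_z)>\frac34$. Then the sum over $X$ exceeds $a+\frac18$.

*Case 3: phase 2 is entered because of $z$.* Every other value defined in phase 1 then has support of $\mu$-weight at least $\frac12+\delta$, and hence of $\nu$-weight at least $\frac12$. Together with the rule of phase 2, this gives $\nu(W_x)\ge\frac12$ for all $x\in X\setminus\{z\}$. Since $\mu(G)\ge\frac12-\frac\delta4$, we have
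$$\nu(G)-\frac12=\frac{2\mu(G)(1+\delta)-1}{2(1+2\delta\mu(G))}\ge\frac{\delta(1-\delta)}{4(1+2\delta)}>\frac\delta5 .$$
Also $\nu(T)\ge\frac29$. If $z\in X$, then $G\subseteq W_z$ and the sum over $X$ exceeds $a+\delta/5$. If $z\notin X$, then $W_z$ contains $G$ or $T$, and the sum over $X\cup\{z\}$ is at least $a+\frac29$. □

Now let $F$ witness $U\in EX^a_k(p)$. Put $\varepsilon=1/D$, $q_{k+2}=0$ and $q_i=H(q_{i+1}+\varepsilon)$ for $1\le i\le k+1$. Then $q_1=1-\varepsilon$.

The deterministic strategy follows all paths of $F$. Say that an index $i\le k+1$ is *reached* when the paths seen to output at least $i$ hypotheses have probability at least $q_i$. Whenever the largest reached index takes a new value $i$, the strategy applies Lemma 1 to the $i$-th hypotheses of these paths, with their normalized probabilities as weights, and outputs the result. It makes at most $k+1$ conjectures.

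On $f\in U$ the index 1 is reached, because $p>q_1$. Let $i$ be the largest index ever reached. The paths that output more than $i$ hypotheses have probability at most $q_{i+1}$. A path whose $i$-th hypothesis has more than $a$ anomalies either is one of these or fails. Such hypotheses therefore have normalized weight at most $(q_{i+1}+\varepsilon)/q_i=1/H$. By Lemma 1 the last conjecture has at most $2a-1$ anomalies. □

## 3 The cost of the transition

We now show that no second anomaly can be saved, however reliable the probabilistic strategy is.

**Theorem 2** *For every $a\ge1$, $k\ge0$ and $p<1$, some class is identifiable with $a$ anomalies and probability $p$ but is not identifiable deterministically with $2a-2$ anomalies, in both cases with at most $k$ mind changes. In symbols,*
$$EX^a_k(p)\not\subseteq EX^{2a-2}_k .$$

**Proof.** We begin with a lemma that disposes of the mind changes. It will be used again in Section 4. Fix $a$ and $k$.

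A *builder* of weight $M$ consists of positive rational weights $w_1,\dots,w_N$ of sum $M$ and an algorithm. The algorithm receives a finite list of programs with positive rational weights, called the *opponents*. It enumerates the graphs of partial functions $g_1,\dots,g_N$, where $g_r$ has weight $w_r$.

The builder *$b$-defeats* the list if there is a total recursive function $f$, the *witness*, for which

- the $g_r$ with more than $a$ anomalies weigh at most 1, and
- the opponents with more than $b$ anomalies weigh at least 1.

The witness is *marked* if it has a first nonzero value $v$, this value is at least 2, and $f(x)=0$ for all $x>v$.

**Lemma 2** *There is a probabilistic strategy $A$ with at most $k$ mind changes such that the following holds for every $b\ge0$, every strategy $F$ with at most $k$ mind changes, and every builder. Let $M$ be the weight of the builder and $\varepsilon=\frac1{M+k+1}$.*

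*(a) Suppose that $F$ is deterministic and the builder $b$-defeats every list consisting of one program of weight at least 1. Then on some total recursive function $A$ $a$-succeeds with probability at least $1-(k+2)\varepsilon$ and $F$ does not $b$-succeed.*

*(b) Suppose that $M'>0$ is rational and the builder $b$-defeats, with a marked witness, every list of weight at least $M'$. Then on some total recursive function $A$ $a$-succeeds with probability at least $1-\varepsilon$ and $F$ $b$-succeeds with probability at most $1-\frac1{M'+k+1}$.*

**Proof.** In case (a) put $M'=1$. In both cases put $\varepsilon'=\frac1{M'+k+1}$ and $m=2b+1$.

The strategy $A$ reads $f(0)$ as a code of $F$, $b$, $M'$ and the builder. It then chooses a role at random. There are *reserves* $0,\dots,k$, each chosen with probability $\varepsilon$, and *members* $r=1,\dots,N$, chosen with probabilities $\varepsilon w_r$. A fair coin produces these rational probabilities by a procedure that halts with probability 1.

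For $0\le i\le k$, let $\sigma_i$ be the shortest nonempty initial segment of the input with $im$ ones at positive arguments, if there is one. The roles act as follows.

- On reading $\sigma_i$, every reserve except reserve $i$ outputs a program for $\sigma_i0^\infty$.
- On reading $\sigma_i$ with $i<k$, every member does the same. On reading $\sigma_k$, member $r$ outputs the program $\pi_r$ described below.
- After $\sigma_k$, every reserve waits for the first value $f(x)=v\ge2$. It reads on to $x+v$ and outputs a program for $f(0)\dots f(x+v)0^\infty$.

Each role outputs at most $k+1$ hypotheses.

The program $\pi_r$ works as follows. For $t=1,2,\dots$ it defines its function to agree with $\sigma_k0^t$ and simulates $t$ steps of $F$ on $\sigma_k0^\infty$ along all paths. It stops this search when the paths that have output $k+1$ hypotheses have probability at least $1-(k+1)\varepsilon'=M'\varepsilon'$. Let $\tau=\sigma_k0^t$ at that moment. Each distinct last hypothesis $h$ of these paths gives an opponent $x\mapsto\varphi_h(|\tau|+x)$, whose weight is its probability divided by $\varepsilon'$. The program runs the builder on this list and takes the value $g_r(x)$ at $|\tau|+x$.

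Call a total recursive function *good* if $A$ $a$-succeeds on it with the probability stated in the case under consideration. Suppose that the conclusion fails. Then $F$ $b$-succeeds with probability greater than $1-\varepsilon'$ on every good function.

We choose segments $\sigma_0,\dots,\sigma_k$ and sets of paths $E_0,\dots,E_k$ such that $\Pr(E_i)\ge1-i\varepsilon'$ and the following holds.

> On any extension of $\sigma_i$, a path in $E_i$ on which $F$ $b$-succeeds outputs at least $i+1$ hypotheses.

Let $\sigma_0$ consist of the code alone, and let $E_0$ contain all paths. For $i<k$ the function $\sigma_i0^\infty$ is good, since only reserve $i$ can fail on it. Let $E_{i+1}$ consist of the paths in $E_i$ that $b$-succeed on this function and output their last hypothesis within $n$ steps. For sufficiently large $n$ we have $\Pr(E_{i+1})\ge1-(i+1)\varepsilon'$. Put $\sigma_{i+1}=\sigma_i0^n1^m$. On an extension of $\sigma_{i+1}$ these paths make the same first $n$ steps. The hypothesis they then hold has at least $m-b>b$ anomalies, so they need another one to succeed. This completes the choice.

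If the search in $\pi_r$ never stopped, every $\pi_r$ would compute $\sigma_k0^\infty$, and this function would be good. The successful paths in $E_k$ would have probability greater than $1-(k+1)\varepsilon'$, and each would output $k+1$ hypotheses. Hence the search does stop. Its list has weight at least $M'$, and in case (a) it consists of one program.

Take a witness for this list, and let $f$ be $\tau$ followed by the values of the witness. The members that fail on $f$ have probability at most $\varepsilon$. The reserves have probability $(k+1)\varepsilon$, and they all succeed if the witness is marked. So $f$ is good in both cases. But the listed paths of $F$ have no hypotheses left, so $F$ fails on $f$ with probability at least $\varepsilon'$. This is a contradiction. □

We now describe a builder with $N$ functions, each of weight $\frac1{2a}$, that $(2a-2)$-defeats any single opponent of weight at least 1. Let $h$ be the function computed by the opponent. A *fresh* argument is the least one not yet used. Whenever the builder waits, it keeps taking fresh arguments and gives every $g_r$ the value 0 there.

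The builder works in rounds. A completed round produces a set $Y$ of one or two arguments on which $h$ has halted, and it may *discard* one of the $g_r$. Discarding affects only our bookkeeping. The witness $f$ will equal $h+1$ on all the sets $Y$ and 0 elsewhere.

Let $e$ be the sum of $|Y|$ and $c$ the sum of $|Y|-1$ over the completed rounds. Then $e\ge2c$, and $h$ has $e$ anomalies on these sets. We maintain that between rounds all $g_r$ are defined on all used arguments, and that each undiscarded $g_r$ has at most $c$ anomalies there.

If $e\ge2a-1$, the builder makes all remaining values 0. Otherwise $d=a-c\ge1$, and a new round begins. The builder takes a set $Z$ of $d$ fresh arguments and performs the following step for $i=1,\dots,N$, until the round ends.

> Take a set $X_i$ of $d-1$ fresh arguments. Make $g_{i+1},\dots,g_N$ zero on $X_i$, and make $g_i$ zero on $Z$. Wait until $h$ halts on some argument in $X_i\cup Z$, and take the first one found.
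>
> If it is $x_i\in X_i$, fill in with 0 all missing values on $X_i\setminus\{x_i\}$ and, if $i>1$, at $x_{i-1}$. If $i<N$, go to the next step. If $i=N$, end the round with $Y=\{x_N\}$.
>
> If it is $z\in Z$, discard $g_i$ and end the round with $Y=\{x_{i-1},z\}$, or with $Y=\{z\}$ if $i=1$.

At the end of the round, the missing values on $Y$ are made equal to $h+1$. All other missing values on used arguments are made 0.

During the wait in step $i$, the used arguments at which $g_r$ is undefined are
$$X_i\cup\{x_{i-1}\}\quad(r<i),\qquad X_i\quad(r=i),\qquad Z\quad(r>i).$$
If this wait never ends, every undiscarded $g_r$ has at most $c+d=a$ anomalies. Meanwhile $h$ is undefined on $X_i\cup Z$, so it has at least $e+2d-1\ge2a-1$ anomalies.

If the round ends, every undiscarded $g_r$ was still undefined at some point of $Y$ and receives the correct value there. It gains at most $|Y|-1$ anomalies, as required. If the builder reaches $e\ge2a-1$, then $c\le a$, because $c\le a-1$ held before the last round.

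There are at most $2a-1$ rounds, so the discarded functions weigh less than 1. The function $f$ is almost everywhere zero and hence recursive. In every case it is a witness.

Choose $N$ so large that $M=\frac N{2a}$ satisfies $\frac{k+2}{M+k+1}\le1-p$. Let $U_p$ be the class of all total recursive functions on which $A$ $a$-succeeds with probability at least $p$. Then $U_p\in EX^a_k(p)$, and Lemma 2(a) gives $U_p\notin EX^{2a-2}_k$. □

## 4 Critical probabilities

For $a\ge2$ we have $2a-2\ge a$. So Theorem 2 says that a success probability cannot in general be raised to 1 without more anomalies or mind changes. We now show that near 1 it cannot in general be raised at all.

**Theorem 3** *For every $a\ge2$ and $k\ge0$, every real $p$ with $1-\frac1{k+7}\le p<1$ is critical. In symbols, for each such $p$,*
$$\exists U:\ U\in EX^a_k(p)\ \ \&\ \ \forall q>p:\ U\notin EX^a_k(q).$$

**Proof.** We use the class $U_p$ defined above. Given $q$ with $p<q\le1$, choose rationals $M<M'$ such that
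$$p\le1-\frac1{M+k+1}<1-\frac1{M'+k+1}<q .$$
Then $M\ge6$. By Lemma 2(b) it suffices to find a builder of weight $M$ that $a$-defeats, with a marked witness, every list of weight at least $M'$. This builder will follow a finite table, which we construct first.

### 4.1 Construction of the table

A *schedule* is a finite sequence of instructions, each of which either opens a new *token* or is a *test*. A *row* specifies, for each test, which of the tokens already opened it *holds*. A token held at some test must be held at all earlier tests since its opening. Thus a row may drop a token at any time, even at once, but cannot take it back. Later, tokens will be arguments, and holding a token will mean being undefined there.

There are two kinds of tests.

- $\mathrm{Few}(Y,c)$, where $c\in\{0,1\}$ and $|Y|+c\le2$. A row passes if it holds at most $c$ tokens outside $Y$.
- $\mathrm{Some}(Y)$, where $1\le|Y|\le3$. A row passes if it holds at least one token of $Y$.

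Here $Y$ is a set of tokens already opened. A *table* is a finite family of rows with positive rational weights such that the rows failing any one test weigh at most 1. We construct a schedule that has a table of weight $M$ but none of weight at least $M'$.

Choose an integer $R\ge2$ with $\lceil RM\rceil<(R-1)M'$, and put
$$\theta_t=\lceil tM\rceil-tM,\qquad n_t=\lceil tM\rceil-\lceil(t-1)M\rceil=M+\theta_t-\theta_{t-1}.$$
Then $0\le\theta_t<1$ and $n_t\ge6$.

The schedule opens one token and then runs rounds $t=1,\dots,R$. Each round receives a token $x$, and the first round receives the token just opened. With $j=\lfloor(n_t-3)/2\rfloor\ge1$, round $t$ is as follows.

1. Open $z$. If $n_t$ is even, open $y_0$ and make the test $P_0=\mathrm{Few}(\{x,z\},0)$. If $n_t$ is odd, there is no $P_0$, and $y_0$ is omitted from all sets below.
2. For $i=1,\dots,j$, open $y_i$, make the test $P_i=\mathrm{Few}(\{y_{i-1}\},1)$, and then make the test $Q_i=\mathrm{Some}(\{x,z,y_{i-1}\})$.
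3. Make the test $C=\mathrm{Some}(\{x,y_j\})$.
4. Open $z'$, make the test $P'=\mathrm{Few}(\{x\},1)$, and then make the test $Q'=\mathrm{Some}(\{x,z'\})$.
5. Pass $y_j$ to the next round as its $x$.

Round $t$ has $n_t$ tests, so the schedule has $\lceil RM\rceil$ tests.

We fill in rows of total weight $M$ round by round, splitting a row into copies of smaller weight when necessary. At the start of round $t$, rows of weight $2+\theta_{t-1}$ hold $x$, and no other token is held. For $t=1$ we simply arrange this. Call $x$ the *base token* of these rows, and call $z$ the base token of the others. The latter weigh
$$M-2-\theta_{t-1}=n_t-2-\theta_t .$$

To the $n_t-2$ tests in steps 1–3 assign pairwise disjoint *groups* of rows, each of weight 1. Use all rows with base token $z$. Make up the missing weight $\theta_t$ with rows whose base token is $x$, and put these into the group of $P_j$.

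Figure 1 says what the rows hold in steps 1–3.

| At test | Rows | Tokens held |
|---|---|---|
| $P_0$ | group of $P_0$ | $y_0$ |
| | all others | base token |
| $P_i$ and $Q_i$ | groups of tests before $P_i$ | $y_{i-1}$, $y_i$ |
| | group of $P_i$ | base token, $y_i$ |
| | group of $Q_i$ | $y_i$ |
| | all others | base token |
| $C$ | groups of tests before $C$ | $y_j$, and $x$ if it is the base token |
| | group of $C$ | none |
| | all others | $x$ |

*Figure 1: The rows in one round*

The rows with base token $z$ that hold $y_j$ at $C$ weigh $n_t-3-\theta_t>2$. Choose two disjoint sets of weight 1 among them as the groups of $P'$ and $Q'$. At both tests of step 4,

- the rows with base token $x$ hold what they held at $C$;
- the group of $P'$ holds $y_j$ and $z'$;
- the group of $Q'$ holds only $y_j$;
- all other rows hold only $z'$.

Afterwards every token except $y_j$ is dropped. The rows holding $y_j$ weigh $2+\theta_t$, as the next round requires.

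### 4.2 Correctness of the construction

**Claim 1** *These rows form a table of weight $M$.*

**Proof.** No row takes back a token. Indeed, rows with base token $x$ hold it throughout the round, and the set of rows holding $z$ only shrinks. For $i<j$, the rows holding $y_i$ at $P_{i+1}$ and $Q_{i+1}$ are those that have held it since its opening. The set of rows holding $y_j$ only shrinks, and $z'$ is held by the same rows at $P'$ and $Q'$.

Comparing the tests with Figure 1 and the list after it, we see that each test is failed exactly by its own group. Each group has weight 1. □

**Claim 2** *Every possible row fails at least $R-1$ tests. Consequently the schedule has no table of weight at least $M'$.*

**Proof.** Fix a row and a round. We make two observations.

(i) *If the row holds $y_j$ at $C$, it fails a test in step 1 or 2.* Suppose that it passes them all. If it holds $y_i$ at $P_i$, where $i\ge1$, then it holds neither $x$ nor $z$ there. To pass $Q_i$ it must hold $y_{i-1}$, which it has then held since its opening. Descending from $i=j$, we find that $y_0$ exists and is held at $P_0$. So the row fails $P_0$.

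(ii) *If the row holds $y_j$ but not $x$ at $Q'$, it fails $P'$ or $Q'$.* To pass $Q'$ it must hold $z'$, and then it held both $y_j$ and $z'$ at $P'$.

Let $\beta_t=1$ if the row holds $y_j$ at the test $Q'$ of round $t$, and let $\beta_t=0$ otherwise. Put $\beta_0=1$. We show that the number of failures in round $t$ is at least
$$1+\beta_t-\beta_{t-1}.$$
If $\beta_{t-1}=1$, this follows from (i). If $\beta_{t-1}=0$, the row does not hold $x$ anywhere in the round. By (i) it then fails $C$ or an earlier test of the round. If also $\beta_t=1$, then (ii) gives a second failure.

Summing over $t$ gives at least $R-1$ failures. In a table of weight $W$, each test accounts for failures of weight at most 1. Hence $(R-1)W\le\lceil RM\rceil<(R-1)M'$. □

### 4.3 Back to the proof

The builder has one function $g_r$ for each row $r$ of the table of Claim 1, with the weight of that row. Given opponents of total weight at least $M'$, it goes through the schedule.

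To open a token, it takes a fresh argument, identifies it with the token, and leaves all $g_r$ undefined there. Before each test it sets $g_r(x)=0$ for every opened token $x$ that row $r$ does not hold at that test. We say that an opponent *holds* an opened token as long as the builder has not seen it halt there.

At a test $\mathrm{Few}(Y,c)$ the builder runs all opponents on all opened tokens. It waits until those failing the test weigh at most 1. While waiting, it gives all $g_r$ the value 0 at more and more fresh arguments.

At a test $\mathrm{Some}(Y)$ the builder proceeds at once if the opponents failing the test weigh at most 1. Otherwise it *strikes*. It takes a set $Z$ of $a+1-|Y|$ fresh arguments, and a number $v\ge2$ greater than all arguments used and all values seen so far. It gives the value $v$ to every $g_r(x)$ with $x\in Y$ that is still undefined. It makes all other missing values 0 and leaves the schedule.

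If the builder completed the schedule, the tokens held by the opponents at the end of each test would form a table of weight at least $M'$. Claim 2 excludes this. So one of two things happens.

*The builder waits forever at a test $\mathrm{Few}(Y,c)$.* Then the opponents that are undefined on more than $c$ tokens outside $Y$ weigh more than 1. Extend $Y$ to a set $Z$ of $a-c\ge1$ arguments by adding arguments that are not tokens. Choose $v\ge2$ greater than all elements of $Z$ and all values that opponents take on $Z$. Let $f$ equal $v$ on $Z$ and 0 elsewhere. Each of those opponents has more than $c+(a-c)=a$ anomalies. If row $r$ passes the test, then $g_r$ has at most $a$.

*The builder strikes at a test $\mathrm{Some}(Y)$.* Choose $v'\ge v$ greater than all values that opponents take on $Z$. Let $f$ equal $v$ on $Y$, $v'$ on $Z$ and 0 elsewhere. An opponent failing the test has anomalies at all $a+1$ points of $Y\cup Z$, and these opponents weigh more than 1. If row $r$ passes the test, then $g_r$ is correct outside $Y\cup Z$ and at some point of $Y$. So it has at most $a$ anomalies.

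The choice of $f$ need not be effective, since $f$ is almost everywhere zero and therefore recursive. In both cases $f$ is marked, and the rows failing the test weigh at most 1. Thus $f$ is a marked witness, and the theorem follows. □

## 5 Conclusions

For every bound on mind changes and every $a\ge1$, passing from a sufficiently reliable probabilistic strategy with $a$ anomalies to a deterministic one requires exactly $2a-1$ anomalies in the worst case. The theorem of Krikis and Freivalds therefore extends, with a different threshold, to one anomaly and to no larger integer bound.

It is instructive to compare this with voting among finite words that are given completely. Alon, Jin and Sudakov [1] proved the following.

**Theorem (Alon, Jin and Sudakov [1])** *Let $n>a$. If every subfamily of at most $2^{a+1}$ members of a family of Hamming balls of radius $a$ in $X^n$ has a common point, then so does the whole family.*

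Given weighted words in $X^n$ of total weight 1, call a target admissible if the words at distance more than $a$ from it weigh less than $2^{-(a+1)}$. Any $2^{a+1}$ admissible targets are within distance $a$ of one listed word. So some word is within distance $a$ of all admissible targets, and nothing is lost. Theorem 2 shows that this fails for a vote that must be computed from partial programs, where a slow voter cannot be told from one that never answers.

Two questions remain. We have not optimized the threshold in Theorem 1, and we do not know its exact value even for $a=1$ and $k=0$. We also do not know whether for $a\ge2$ every probability in $(0,1)$ is critical, since Theorem 3 covers only $p\ge1-\frac1{k+7}$.

## References

[1] N. Alon, Z. Jin, and B. Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.

[2] A. Ambainis. Probabilistic and team PFIN-type learning: general properties. arXiv:cs/0504001, 2005.

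[3] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[4] R. Daley and B. Kalyanasundaram. Capabilities of probabilistic learners with bounded mind changes. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 182–191, 1993.

[5] M. Fischer, N. Lynch, and M. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 32:374–382, 1985.

[6] R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. In *Proceedings of the Conference on Algebraic, Arithmetic, and Categorial Methods in Computation Theory*, pages 138–145, 1979.

[7] S. Jain and A. Sharma. On aggregating teams of learning machines. In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence 744, 1993.

[8] M. Krikis and R. Freivalds. Inductive inference of total recursive functions by probabilistic and deterministic strategies. Technical Report YALEU/DCS/TR-936, Yale University, 1992.

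[9] R. Wiehagen, R. Freivalds, and E. Kinber. On the power of probabilistic strategies in inductive inference. *Theoretical Computer Science*, 28:111–133, 1984.
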